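# A Short Proof of the Regret Bound for Budgeted-UCB in Meta Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta computing system rents meta computers under a budget while learning the Quality-of-Experience (QoE) that each one delivers. Li, Guo, Li, Wang, and Jia proposed the Budgeted-UCB algorithm for this problem and gave an explicit regret bound that is logarithmic in the budget. Their derivation uses seven lemmas and two intermediate theorems. In this paper, we obtain the bound, with no loss in any constant, from one counting lemma and a short accounting of the money spent. The argument neither conditions on the random number of rounds nor estimates its expectation. It also covers the last rounds, in which the best meta computer is no longer affordable. The original statement contains a free index and describes its benchmark in several ways. We make both precise, and three examples show that the stronger literal readings are false.

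## I. Introduction

Meta computing pools cloud, edge, and terminal resources. In the architecture of Li *et al.* [1], each local pool is a meta computer (MC), and the system rents one MC per round for all its users. Prices are known, but QoE must be learned from feedback. The utility of a round is the logarithm of the total QoE. The main theorem of [1], Theorem 3, bounds the regret of an upper confidence bound (UCB) scheduler by an explicit quantity of order $\log B$, where $B$ is the budget.

A proof has to deal with three difficulties. First, the number of rounds depends on the feedback. Second, the expected logarithm of the QoE differs from the logarithm of its expectation, and paying this difference in every round would give linear regret. Third, the best MC may become unaffordable before the run ends, after which the UCB comparison with it is unavailable.

We handle all three by charging each round the expected utility that its cost would have bought from the best MC. The budget determines the total charge up to rounding, so the number of rounds disappears. Rounds of the best MC break even in expectation, so concavity costs nothing there. The last rounds spend little money, so they lose little utility. Our contributions are as follows.

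- We give a short, self-contained proof of the bound in [1]. Its only analytic tools are $\log z\le z-1$ and one application of Hoeffding's inequality.
- We slightly sharpen the bound, replacing $N$ copies of the worst term by a sum over the $N-1$ suboptimal MCs.
- Separately from the proof, we examine which readings of the original statement are true.

**Organization.** Section II discusses earlier work. Sections III and IV recall the model and the algorithm. Section V contains the proof, Section VI considers other readings, and Section VII concludes.

## II. Related Work

Three lines of work are relevant.

**UCB Analysis.** The index, and the principle that a suboptimal arm is played only while its confidence interval is wide or some interval fails, come from Auer *et al.* [2]. Using one failure event per round for all arms is familiar from Chen *et al.* [3] and Kveton *et al.* [4], and our lemma adapts that argument. Slivkins [5] and Krishnamurthy [6] give short analyses without budgets, with the confidence level fixed by the horizon.

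**MAB with Budget Constraints.** Tran-Thanh *et al.* [7] analyze the budgeted multi-armed bandit (MAB) in three stages: arm counts conditional on the number of rounds, the expected number of rounds, and finally regret. Xia *et al.* [8, Lemma 2] instead bound regret by cost-weighted gaps, and our accounting borrows this idea. Xue *et al.* [9] use the same decomposition with a nonlinear index. In [8], the reference arm maximizes expected reward per cost, and the remainder is at least two rounds' worth of its reward. Here the reference MC need not have that property, and the required remainder is smaller.

**Scheduling in Meta Computing.** The analysis in [1], the only one of this theorem that we know, follows the three stages of [7]. It has three gaps. It applies Hoeffding's inequality after conditioning on the number of rounds, which can change the law of the samples. It compares the selected MC with the best MC even when the latter is unaffordable. It also applies the count bound to the best MC itself, whose gap is zero.

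**Discussion.** We claim neither the counting method nor cost-weighted accounting as new. Our contribution is to arrange them so that the second stage and all conditioning on the number of rounds disappear. A one-line estimate, (7) below, then controls both exploration and the last rounds while preserving the constants of [1]. No result from these papers is assumed.

## III. System Model & Problem Formulation

### A. Resource Scheduling Model

There are $N$ MCs and $M$ users. A round on MC $i$ costs $Mc_i>0$, and $c_{\min}=\min_i c_i$. In that round, user $j$ reports a QoE $u_{ij}(t)\in[u_{\min},2]$, where $u_{\min}\ge1$. Reports are independent, and those of MC $i$ have a common distribution with unknown mean $U_i$. Equivalently, each MC has its own i.i.d. sequence drawn in advance, and each use reveals the next $M$ entries.

### B. Problem Formulation

Let $A(t)$ be the MC used in round $t$, let $B_t$ be the budget left afterwards, and let $\tau\le B/(Mc_{\min})$ be the last round. The utility of round $t$ and the total reward are

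$$
Y_t=\log\Big(\sum_{j=1}^M u_{A(t)j}(t)\Big),\qquad R_B(A)=\sum_{t=1}^{\tau}Y_t .
$$

As in [1], the budget suffices to try every MC once.

## IV. Algorithm Design

Let $T_i(t)$ count the uses of MC $i$ in the first $t$ rounds, and let $\hat u_i(t)$ be the mean of its $MT_i(t)$ reports. For $t\ge N$, put

$$
\varepsilon_i(t)=\sqrt{\frac{2\log t}{MT_i(t)}},\qquad \bar u_i(t)=\hat u_i(t)+\varepsilon_i(t).
$$

**Algorithm 1 (Budgeted-UCB [1]).**

1. *Initialization.* Use each MC once.
2. *Selection.* After round $t\ge N$, stop if $B_t<Mc_{\min}$. Otherwise, let $A(t+1)$ maximize $\log(\bar u_i(t))/c_i$ among the MCs with $Mc_i\le B_t$, and repeat.

## V. Theoretical Analysis

We first state the target precisely and then prove it.

### A. Regret Analysis

Let $I^*$ maximize $\log(U_i)/c_i$, and write $c_*=c_{I^*}$ and $U_*=U_{I^*}$. For $i\ne I^*$, define

$$
\delta_i=c_i-c_*,\qquad \Delta_i=\frac{\log U_*}{c_*}-\frac{\log U_i}{c_i},
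$$

$$
\ell_i=\frac{8\log\big(B/(Mc_{\min})\big)}{Mc_i^2\Delta_i^2},\qquad K_i=\ell_i+1+\frac{\pi^2}{3}.
$$

We assume $\Delta_i>0$, as is needed for the bound to be defined. Finally, put

$$
a=\log(MU_*),\qquad d=\log\frac{U_*}{u_{\min}},\qquad r=\mathbb E\Big[\log\sum_{j=1}^M u_{I^*j}(t)\Big].
$$

Since reports are at least $u_{\min}\ge 1$, we have

$$
Y_t\ge a-d\ge0,\qquad d\ge 0,\qquad 0\le r\le a. \tag{1}
$$

Here $r\le a$ follows by taking expectations in $\log z\le z-1$ with $z=\sum_j u_{I^*j}(t)/(MU_*)$.

The regret is $Reg_B(A)=R_B(A^*)-R_B(A)$. The analysis in [1, Sec. V-A] starts from the premise that the benchmark $A^*$ earns no more than $\lfloor B/(Mc_*)\rfloor+1$ rounds of $I^*$, and it uses nothing else about $A^*$. We need only the following consequence of that premise:

$$
\mathbb E[R_B(A^*)]\le \frac{B}{Mc_*}\,r+a. \tag{2}
$$

In this notation, Theorem 3 of [1] asserts that

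$$
\mathbb E[Reg_B(A)]\le a\Big(1+\frac{c_{\min}}{c_*}+\sum_{\delta_i>0}\frac{\delta_i}{c_*}K_i\Big)+d\,NK_i. \tag{3}
$$

The last index $i$ is free. In [1], this term replaces a sum over the MCs, so we read it as $dN\max_{i\ne I^*}K_i$. Section VI shows that the index cannot be arbitrary and that the premise on $A^*$ cannot be dropped.

### B. Regret Upper Bound

Call round $t$ a *closing round* if $t>N$ and $B_{t-1}<Mc_*$. Let $n_i$ count the uses of MC $i$ outside the closing rounds.

**Lemma 1.** *For every $i\ne I^*$, we have $\mathbb E[n_i]\le K_i-2$.*

*Proof.* Call a time $t$ with $N\le t<\tau$ *bad* if $|\hat u_k(t)-U_k|>\varepsilon_k(t)$ for some $k$. If $t$ is bad, then for some $k\le N$ and $s\le t$, the mean of the first $Ms$ entries of sequence $k$ differs from $U_k$ by more than $\sqrt{2\log t/(Ms)}$. There are $Nt\le t^2$ pairs $(k,s)$. By Hoeffding's inequality (see the Appendix), each has probability at most $2t^{-4}$. Since $N\ge2$, the number $F$ of bad times satisfies

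$$
\mathbb E[F]\le\sum_{t\ge2}2t^{-2}=\frac{\pi^2}{3}-2.
$$

Now suppose that MC $i$ is selected in a non-closing round $t+1>N$ and that $t$ is not bad. Then $I^*$ was affordable, so

$$
\frac{\log U_*}{c_*}\le\frac{\log\bar u_{I^*}(t)}{c_*}\le\frac{\log\bar u_i(t)}{c_i}\le\frac{\log(U_i+2\varepsilon_i(t))}{c_i}\le\frac{\log U_i+2\varepsilon_i(t)}{c_i}.
$$

The last step uses $\log z\le z-1$ and $U_i\ge1$. Thus $c_i\Delta_i\le2\varepsilon_i(t)$, which gives $T_i(t)\le\ell_i$. Different such rounds have different positive integer values of $T_i(t)$, so there are at most $\ell_i$ of them. Adding the initial use and the uses that follow bad times yields $n_i\le\ell_i+1+F$. ∎

**Theorem 1.** *Against every benchmark satisfying (2), Budgeted-UCB has*

$$
\mathbb E[Reg_B(A)]\le a\Big(1+\frac{c_{\min}}{c_*}+\sum_{\delta_i>0}\frac{\delta_i}{c_*}K_i\Big)+d\sum_{i\ne I^*}K_i. \tag{4}
$$

*In particular, (3) holds.*

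*Proof.* Let $x_i=c_i/c_*$ be the relative cost of MC $i$, and define the loss of round $t$ as

$$
L_t=r\,x_{A(t)}-Y_t. \tag{5}
$$

Less than $Mc_{\min}$ is left unspent, so $B/(Mc_*)\le c_{\min}/c_*+\sum_{t\le\tau}x_{A(t)}$. With (1) and (2), this gives

$$
\mathbb E[Reg_B(A)]\le a\Big(1+\frac{c_{\min}}{c_*}\Big)+\mathbb E\Big[\sum_{t\le\tau}L_t\Big]. \tag{6}
$$

The event $\{t\le\tau,\ A(t)=I^*\}$ is decided before the reports of round $t$ are revealed. Given this event, $Y_t$ has mean $r$. The rounds of $I^*$ therefore contribute zero to the last expectation.

In a round of MC $i\ne I^*$, the inequalities (1) give

$$
L_t\le ax_i-(a-d)\le
\begin{cases}
a\delta_i/c_*+d, & x_i>1,\\
d\,x_i, & x_i\le1,
\end{cases} \tag{7}
$$

where the second case uses $a-d\ge(a-d)x_i$. Hence each use of MC $i$ loses at most

$$
w_i=a\max(\delta_i,0)/c_*+d.
$$

The closing rounds have total relative cost below $1$. By the second case of (7), all closing uses of MC $i$ together lose at most $d\le w_i$. The total loss on MC $i$ is thus at most $w_i(n_i+1)$, whose expectation is at most $w_iK_i$ by Lemma 1. Summing over $i\ne I^*$ in (6) proves (4). ∎

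## VI. Performance Evaluation

This section evaluates the algorithm analytically under other readings of the original statement. The proof above does not depend on it.

### A. Benchmarks

Besides the premise behind (2), two descriptions of $A^*$ appear in [1].

- *Greedy oracle:* always use the affordable MC with the largest $\log(U_i)/c_i$.
- *Unrestricted optimum:* maximize the expected total utility.

The greedy oracle uses $I^*$ for $\lfloor B/(Mc_*)\rfloor$ rounds. It then plays $k<c_*/c_{\min}$ further rounds of total relative cost below $1$. As in (1), a round of MC $i$ has expected utility at most $\log(MU_i)\le\log M+x_i\log U_*$. The further rounds therefore earn at most

$$
k\log M+\log U_*=a+(k-1)\log M
$$

in expectation. Thus Theorem 1 applies unchanged to this oracle if $M=1$ or $c_*\le2c_{\min}$. In general, the same proof gives (4) with the extra term $(k-1)\log M$, which is bounded independently of $B$.

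### B. Result Analysis

In all three examples, the QoE is deterministic, $u_{\min}=1$, and $I^*=1$.

**Example 1 (The greedy oracle needs an extra term).** Take costs $(5,3,1)$, QoE values $(2,1,1.1)$, and $B=9M$. Budgeted-UCB exhausts its budget in the three initial rounds. The oracle uses MC 1 once and MC 3 four times, so the regret is $2\log M+3\log1.1$. As $M\to\infty$, the right side of (3) is only $\frac65\log M+O(1)$.

**Example 2 (Regret against the unrestricted optimum can be linear).** Take $M=4$, costs $(2,1)$, and QoE values $(2,1)$. There is at most one closing round, so Lemma 1 shows that MC 2 is used $O(\log B)$ times. Budgeted-UCB therefore earns $\frac38B\log2+O(\log B)$. Always using MC 2 earns $\frac12B\log2-O(1)$. The cause is that the index omits the term $\log M$ of the utility.

**Example 3 (The free index cannot be arbitrary).** Take $M=1$, unit costs, QoE values $(2,1.99,1)$, and integer $B\to\infty$. Let the benchmark always use MC 1, and let $t+1$ be the algorithm's last use of MC 1. There are no closing rounds, so Lemma 1 gives $t\ge T_1(t)=B-O(\log B)$. Hence $\varepsilon_1(t)\to0$.

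The selection rule then forces $\varepsilon_2(t)\le0.01+o(1)$, so $T_2(t)\ge(20000-o(1))\log B$. Each use of MC 2 loses $\log(2/1.99)>1/200$, so the regret is at least $(100-o(1))\log B$. With $i=3$, the right side of (3) is $(24/\log2)\log B+O(1)$, and $24/\log 2<35$.

## VII. Conclusion

The regret bound for Budgeted-UCB follows from one count of suboptimal selections and one comparison of each round's utility with its cost. This gives the constants of [1], with a smaller last term, for the benchmark analyzed there. The bound extends to the greedy oracle up to an additive constant, while no sublinear bound holds in general against the unrestricted optimum.

## Appendix: Hoeffding's Inequality

We include the standard proof of the form used above [10]. *If $\bar X$ is the average of $m$ independent copies of a random variable $X\in[1,2]$ with mean $U$, then $\mathbb P(|\bar X-U|>\varepsilon)\le2e^{-2m\varepsilon^2}$ for every $\varepsilon>0$.*

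*Proof.* Let $\psi(\lambda)=\log\mathbb E[e^{\lambda(X-U)}]$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(\lambda)$ is the variance of an exponentially tilted distribution on $[1,2]$ and is at most $1/4$. Thus $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$. For $\lambda>0$, Markov's inequality bounds each tail by $\exp\big(m(\lambda^2/8-\lambda\varepsilon)\big)$. Take $\lambda=4\varepsilon$. ∎
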